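# Sharp Uniform Error Bounds for Linear Models Evaluated in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metakalard, Lauer, Colin and Gilson bound the generalization error of a model with $p$ parameters of $B$ bits by a multiple of $\sqrt{Bp/\mu}$, where $\mu$ is the effective length of a mixing trajectory. We determine how far this can be improved for linear models with norm-bounded parameters and regressors, when the predictions are those the machine actually computes. In fixed-point arithmetic, $Bp$ can be replaced by a constant, however large the rounding errors are. In floating-point arithmetic with unit roundoff $u$ and left-to-right summation, it can be replaced by $1+Bp\min\{1,pu\}^2$, and by nothing of smaller order. Thus, once $p\ge1/u$, counting bits is optimal and the classical dimension-free rate fails. We also obtain the sharp rates for pairwise and blocked summation, and the rate for every summation order up to a logarithm.

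**Keywords:** system identification, statistical learning theory, rounding errors, lower bounds.

## 1. Introduction

Guarantees in system identification usually concern a mathematical function, whereas the deployed predictor is a program that rounds after every operation. The bounds of Metakalard et al. (2026) apply to the program itself, because they use only the fact that there are at most $2^{Bp}$ models. They do not depend on how numbers are encoded.

For linear models, this generality looks expensive. If parameters and regressors have norm at most one, exact arithmetic gives the rate $1/\sqrt\mu$, with no dependence on $B$ or $p$. We ask which of the two rates is right for the computed predictions. The answer depends on the encoding and on the order of the additions.

### 1.1 Related Work

Three lines of work are relevant.

- **Norm-based bounds.** The dimension-free Rademacher bound for linear classes is classical (Bartlett and Mendelson, 2002). It extends to mixing data (Mohri and Rostamizadeh, 2009) and switched systems (Massucci et al., 2022), and it has a fast-rate version (Srebro et al., 2010). These results treat the inner product as exact.
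- **Learning with finite precision.** Counting bits is the "discretization trick" of Shalev-Shwartz and Ben-David (2014). Restricting inputs and parameters to representable values cannot increase the VC dimension (Cherkaev et al., 2019). Doron-Arad and Mossel (2026) study the sample complexity of a single rounded multiplier, at an accuracy tied to the precision. Shin and Park (2026) show that rounding the iterates of gradient descent can harm its generalization.
- **Rounding as a nonlinearity.** Deep linear networks are nonlinear in floating point (Foerster, 2017), and are even universal (Hwang et al., 2025; Park et al., 2026). These are the closest precedents for our construction. They use multilayer networks without a norm constraint, whereas we have one inner product of two vectors in the unit ball.

We borrow three known devices. Storing labels in the digits of weights is the bit-extraction technique (Bartlett et al., 1998). Adding and subtracting a large constant splits a number at a chosen digit (Rump et al., 2008). Small increments can leave a large partial sum unchanged, which is called stagnation (Higham, 2002; Blanchard et al., 2020).

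### 1.2 Contributions

To our knowledge, these are the first matching upper and lower error bounds for norm-bounded models that account for rounding during evaluation.

- **A lookup table inside an inner product.** With left-to-right summation and large $p$, unit-norm models store a constant multiple of $Bp$ arbitrary labels. The margin has the order of the worst-case rounding error, $\min\{1,pu\}$.
- **Every summation order.** We bound the optimal uniform error from both sides in terms of the summation tree. The bounds match up to absolute constants for the three standard orders.
- **Separation of encodings.** Fixed-point evaluation keeps the rate $1/\sqrt\mu$ at every word length and dimension. No floating-point summation order does.
- **Fast rates.** The obstruction applies to every learning algorithm, even with noiseless data.

### 1.3 Paper Organization

Section 2 gives the setting. Section 3 contains the construction and the complexity bounds. Sections 4 and 5 derive slow and fast rates for dependent data. Section 6 treats the standard summation orders, and Section 7 concludes.

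## 2. Learning Framework

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be stationary, and let $\mathbb S\subset\mathbb R$ be a set of at most $2^B$ storable numbers, including $0$ and $\pm1$.

**Hypothesis 1.** We have $|Y_t|\le1$. Regressors and parameter vectors lie in $\mathcal X=\{x\in\mathbb S^p:\|x\|_2\le1\}$.

The model class is $\mathcal F=\{f_w:w\in\mathcal X\}$, where $f_w(x)$ is the computed value of $w^Tx$. The loss is $(y-\operatorname{clip}f(x))^2\in[0,4]$, with clipping to $[-1,1]$. Its expectation is $L(f)$, and its average over $t=1,\dots,n$ is $\hat L_n(f)$. We write $n=2a\mu$ with positive integers $a$ and $\mu$.

Let $\beta(a)$ be the total variation distance between the joint law of the observations at times $\le0$ and $\ge a$ and the product of the two marginal laws. The formula displayed by Metakalard et al. defines the weaker strong mixing coefficient, but their blocking argument uses this one. In our lower bounds both coefficients vanish at lag $a$.

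**Floating point.** Let $\mathbb F_k=\{j2^e:j,e\in\mathbb Z,\ |j|\le2^k\}$. Stored numbers have precision $m$, operations have precision $q$, and $u=2^{-q}$. The map $\operatorname{fl}$ rounds to a nearest element of $\mathbb F_q$, with any fixed rule for ties. As usual, this model has no overflow or underflow. If $H$ is a power of two, the elements of $\mathbb F_q$ in $[H,2H]$ are the multiples of $2uH$. Hence
$$|\operatorname{fl}(z)-z|\le u\min\{|z|,|\operatorname{fl}(z)|\}.\tag{1}$$

A summation order is a binary tree with leaves $1,\dots,p$. We identify a node $v$ with the set of leaves below it. Leaf $i$ computes $s_i=\operatorname{fl}(w_ix_i)$. A node with children $v',v''$ computes $s_v=\operatorname{fl}(s_{v'}+s_{v''})$.

**Hypothesis 2.** The prediction $f_w(x)$ is the value at the root of a fixed tree. We have $2\le m\le q$, $q\ge8$, $B\le3m$ and $p\le u^{-3}$. The set $\mathbb S\subset\mathbb F_m$ contains every element of $\mathbb F_m$ with magnitude in $[u^3,1]$.

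This covers binary32, binary64, and bfloat16 with $q=8$ or $q=24$. The restriction on $p$ always allows $2^{24}$ parameters.

Give the root depth $1$. Let $p_h$ be the largest size of a node at depth $h$, with $p_h=0$ if there is none. Define
$$\phi_h=\min\Big\{1,\sqrt{\frac{Bp_h}{\mu}}\Big\},\qquad \Phi=u\max_{1\le h\le 2^q}h\phi_h,\qquad \Psi=u\sum_{h=1}^{2^q}\phi_h .$$
The sequence $\phi_h$ is nonincreasing, and $\phi_h\le\Phi/(uh)$ for $h\le 2^q$. For a tree of depth $d$, it follows that
$$\Phi\le\Psi\le(1+\ln d)\,\Phi.\tag{2}$$

**Fixed point.** Here products are rounded to a grid and additions are exact.

**Hypothesis 3.** The prediction is $f_w(x)=\sum_iQ(w_ix_i)$, where $Q$ is nondecreasing, $|Q(z)|\le2|z|$ and $Q(\pm1)=\pm1$.

Rounding to nearest and rounding toward zero both qualify. Partial sums lie in $[-2,2]$, so a fixed number of integer bits prevents overflow. Under Hypothesis 3 we set $\Phi=\Psi=0$.

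Hypothesis 1 holds throughout. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 3. Complexity of the Computed Models

We say that $\mathcal F$ contains a *$(\gamma,D)$-table* if there are $D$ regressors in $\mathcal X$ on which the models realize every vector in $\{-\gamma,\gamma\}^D$. In exact arithmetic this forces $D\le1/\gamma^2$.

**Theorem 1.** *Under Hypothesis 2, let $K$ be a power of two with $2\le K\le2^{q-1}$ and $p_{K+14}\ge12$. Then $\mathcal F$ contains a $(\gamma,D)$-table with*
$$\gamma=\frac{Ku}{8},\qquad D=(m-1)\Big\lceil\frac{p_{K+14}}{12}\Big\rceil\ge\frac{Bp_{K+14}}{72}.$$

**Proof.** We first design a list of summands to be added from left to right. We then place it in the tree.

*Step 1: reading a digit.* Let $z$ be an odd integer with $|z|<2^{m-1}$. For $2\le j\le m$, put $G_j=3\cdot2^{q+j-2}$ and add
$$z,\quad G_j,\quad -G_j,\quad -z.\tag{3}$$
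The number $z+G_j$ lies in $[2^{q+j-1},2^{q+j}]$, where the spacing is $2^j$. It rounds to $G_j+z'$, where $z'$ is the multiple of $2^j$ nearest to $z$. There is no tie, since $z$ is odd and $j\ge2$.

The other two additions are exact. The result $z'-z$ is an odd integer of magnitude less than $2^{m-1}$. It is positive exactly when the binary digit of weight $2^{j-1}$ in $z\bmod 2^m$ is one. The admissible $z$ represent all odd residues modulo $2^m$. So the $m-1$ signs can be prescribed freely by choosing $z$.

*Step 2: amplifying a sign.* Let $\kappa\le\tau$ be powers of two with $\tau\le2^{q-1}\kappa$, and put $H=\tau/u$. Suppose the current sum $\epsilon$ is a nonzero multiple of $\kappa$ with $|\epsilon|\le\tau$. We claim that adding the $K+3$ numbers
$$A(\tau,K)=\Big(\tau,\ H,\ \underbrace{-\tfrac34\tau,\dots,-\tfrac34\tau}_{K-2},\ -H,\ -2\tau,\ \tfrac K2\tau\Big)$$
gives $\operatorname{sign}(\epsilon)K\tau/2$.

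The first addition is exact, and its result lies in $[0,2\tau]\setminus\{\tau\}$. The spacing is $2\tau$ on $[H,2H]$ and $\tau$ on $[H/2,H]$.

- If $\epsilon>0$, adding $H$ gives $H+2\tau$. Each addition of $-\frac34\tau$ rounds back to $H+2\tau$.
- If $\epsilon<0$, adding $H$ gives $H$. Each addition of $-\frac34\tau$ lowers the sum by a full $\tau$. The sum ends at $H-(K-2)\tau>H/2$.

The last three additions are exact and give $K\tau/2$ and $-K\tau/2$ respectively. This proves the claim. The magnitudes in $A(\tau,K)$ sum to
$$2H+\big(\tfrac54K+\tfrac32\big)\tau.\tag{4}$$

*Step 3: the complete list.* Multiply (3) by $2u^4$. The result is then a nonzero multiple of $2u^4$, of magnitude at most $u^3$. Follow it by the $K+13$ numbers
$$A(u^3,2),\qquad A(u^2/2,\,2),\qquad A(u/4,\,K).\tag{5}$$
Step 2 applies successively with $\kappa=2u^4$, $u^3$ and $u^2/2$. The final sum is $\gamma\operatorname{sign}(z'-z)$.

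*Step 4: placement in the tree.* Take a node $v$ at depth $K+14$ with $N=p_{K+14}$ leaves, and put $R=\lceil N/12\rceil$. Descend from $v$, always choosing a largest child. Let $v_1$ be the first node with at most $2N/3$ leaves. Then $|v_1|>N/3\ge4$, so the next two nodes $v_2,v_3$ exist, and $|v_3|>N/12$. Choose leaves
$$i_1,\dots,i_R\in v_3,\qquad g\in v_2\setminus v_3,\qquad g'\in v_1\setminus v_2,\qquad i'_1,\dots,i'_R\in v\setminus v_1,$$
all distinct. Given admissible integers $z_1,\dots,z_R$, define $w$ and the regressors $x^{(l,j)}$, for $1\le l\le R$ and $2\le j\le m$, as follows.

| Leaf | Entry of $w$ | Entry of $x^{(l,j)}$ |
|---|---|---|
| $i_k$ | $u^3z_k$ | $2u\,\mathbf 1_{k=l}$ |
| $g$ | $u$ | $2u^3G_j$ |
| $g'$ | $-u$ | $2u^3G_j$ |
| $i'_k$ | $-u^3z_k$ | $2u\,\mathbf 1_{k=l}$ |

Exactly $K+13$ subtrees branch off the path from $v$ to the root. Choose one leaf in each, and assign the numbers (5) to these leaves, moving upward. If leaf $i$ receives $y$, set $w_i$ and $x_i$ as follows.

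- For the two numbers $y=\pm1/4$, take $w_i=1/2$ and $x_i=\pm1/2$.
- Otherwise, take a power of two $w_i$ with $|y|/2\le w_i^2\le2|y|$, and put $x_i=y/w_i$. Then $|y|/2\le x_i^2\le2|y|$.

All remaining entries are zero. Every product is exact, and so is every addition of zero. On $x^{(l,j)}$, the tree therefore performs the sum of Step 3 with $z=z_l$. The regressors do not depend on the $z_k$, so all $2^{(m-1)R}$ sign patterns occur.

*Step 5: admissibility.* Every nonzero entry belongs to $\mathbb F_m$ and has magnitude in $[u^3,1]$. Recall that $|z_k|<1/(2u)$, $G_j<u^{-2}$ and $p\le u^{-3}$. The entries in the table above thus contribute at most $u/4+2u^2$ to $\|w\|^2$, and at most $16u^2$ to $\|x\|^2$.

By (4), the numbers in (5) other than $\pm1/4$ have total magnitude at most
$$(2u^2+4u^3)+(u+2u^2)+\tfrac5{32}+\tfrac38u<\tfrac16 .$$
So (5) contributes at most $1/2+1/3$ to each squared norm. Both norms are less than one. Finally, $m-1\ge B/6$ gives the stated bound on $D$. ∎

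**Remark 1.** The exact inner product $w^Tx^{(l,j)}$ is the same for all these models and regressors. The labels are carried entirely by rounding errors. All nonzero intermediate values have magnitude in $[2u^4,1]$, so the construction neither overflows nor underflows in the formats listed in Section 2.

For upper bounds we use the worst-case Rademacher complexity
$$\mathcal R_\mu=\max_{x_1,\dots,x_\mu\in\mathcal X}\mathbb E\max_{f\in\mathcal F}\frac1\mu\sum_{t=1}^\mu\sigma_tf(x_t),$$
where the $\sigma_t$ are independent uniform signs. The next result is proved in Appendix B.

**Theorem 2.**

1. *Under Hypothesis 2, $\mathcal R_\mu\le\mu^{-1/2}+(4\Gamma+2)\Psi$. One can take $\Gamma=3$ for left-to-right summation and for trees of depth at most $2^q$, and $\Gamma=200$ for every tree.*
2. *Under Hypothesis 3, $\mathcal R_\mu\le5.1\,\mu^{-1/2}$.*

**Remark 2.** Numerical accuracy does not explain part 2. Take $w=x=p^{-1/2}(1,\dots,1)$ and a grid step larger than $2/p$. The fixed-point result is $0$ instead of $1$. The proof uses the fact that each fixed-point rounding acts monotonically on a single parameter. In Step 2 above, by contrast, one stored digit controls $K-2$ later roundings, and all stored digits share the same amplifier.

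## 4. Error Bounds for Dependent Data

**Theorem 3.** *Assume Hypothesis 2 or 3.*

1. *Let $\delta\in(0,1)$ and $\delta'=\delta-2(\mu-1)\beta(a)>0$. With probability at least $1-\delta$,*
$$\forall f\in\mathcal F,\qquad L(f)\le\hat L_n(f)+8\mathcal R_\mu+3\sqrt{\frac{\ln(2/\delta')}{\mu}} .$$
2. *For all $a,\mu\ge1$, there is a stationary process with $\beta(a)=0$ such that, with probability at least $3/32$,*
$$\max_{f\in\mathcal F}\big(L(f)-\hat L_n(f)\big)\ge c\,(\mu^{-1/2}+\Phi).$$

Part 1 is the standard argument of Mohri and Rostamizadeh (2009). Both parts are proved in Appendix C.

Let $\varepsilon^*$ be the smallest number that bounds $\max_f(L(f)-\hat L_n(f))$ with probability at least $0.95$, for every stationary process with $2(\mu-1)\beta(a)\le0.025$. Theorems 2 and 3 give our main conclusion:
$$c\,(\mu^{-1/2}+\Phi)\ \le\ \varepsilon^*\ \le\ C\,(\mu^{-1/2}+\Psi).\tag{6}$$

In fixed point, $\varepsilon^*\asymp\mu^{-1/2}$. In floating point, (2) and (6) determine $\varepsilon^*$ for every tree, up to the logarithm of its depth. Since $\Psi\le\sqrt{Bp/\mu}$, the upper bound is never of larger order than that of Metakalard et al.

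## 5. Fast Rate Bounds

Following Metakalard et al., let $\hat L_n^{\rm spaced}$ be the average loss at the $2\mu$ times $1,1+a,\dots,1+(2\mu-1)a$. When it vanishes, their risk bound has order $Bp/\mu$ at a fixed confidence level. The following result is proved in Appendix D.

**Theorem 4.** *Assume Hypothesis 2 or 3.*

1. *Let $\delta\in(0,1)$ and $\delta''=\delta-(2\mu-1)\beta(a)>0$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$L(f)\le2\hat L_n^{\rm spaced}(f)+C\Big(\frac1\mu+\Psi^2\Big)\ln^3(2\mu)+C\,\frac{\ln(2/\delta'')}{\mu}.$$
2. *Consider any learning algorithm, possibly randomized, whose output $\hat f$ need not belong to $\mathcal F$. There are $f^*\in\mathcal F$ and a stationary process with $\beta(a)=0$ and $Y_t=f^*(X_t)$ such that*
$$\mathbb E\,L(\hat f)\ge c\Big(\frac1\mu+\Phi^2\Big).$$

## 6. Examples

### 6.1 The standard summation orders

**Left-to-right summation.** Here $p_h=p-h+1$ for $h\le p$, so $\Psi\le\min\{1,pu\}\phi_1$. At $h=\min\{2^q,\lceil p/2\rceil\}$ we have $p_h\ge p/2$, which gives a matching lower bound on $\Phi$. Therefore
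$$\varepsilon^*\asymp\frac1{\sqrt\mu}+\min\{1,pu\}\min\Big\{1,\sqrt{\frac{Bp}\mu}\Big\}.$$
For $p\ge1/u$, the slow rate of Metakalard et al. is thus optimal even for unit-norm linear models. By Theorem 4, their fast rate is optimal too, among all algorithms. In particular, the dimension-free bound of Massucci et al. (2022) does not extend to floating-point predictions, even with a single mode.

**Pairwise summation.** For $p=2^k$, we have $p_h=2^{1-h}p$ for $h\le k+1$. The sequence $\phi_h$ equals one on a possibly empty initial segment, and then decreases with ratio $2^{-1/2}$ until it vanishes. Hence $\Psi\le5\Phi$. Continuing the geometric series beyond $h=k+1$ changes $\Psi$ by at most $3u\sqrt{B/\mu}\le\mu^{-1/2}$. Summing it gives
$$\varepsilon^*\asymp\frac1{\sqrt\mu}+u\ln\Big(1+\sqrt{\frac{Bp}{\mu}}\Big).$$
Every tree has $\Phi\ge u\phi_1$, so pairwise summation is optimal among all orders when $\mu\ge Bp$. In that range, the factor $\log p$ in its worst-case numerical error has no statistical cost.

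**Blocked summation.** Let $p=kb$ with $k+b\le2^q$. Sum each of $k$ blocks of length $b$ from left to right, and then sum the results from left to right. Then $p_h=(k-h+1)b$ for $h\le k$, and $p_h=b-(h-k)$ for $k\le h<k+b$. Thus $\Psi\le u(k\phi_1+b\phi_k)$. The choices $h=\lceil k/2\rceil$ and $h=k+\lfloor b/2\rfloor$ give a matching lower bound on $\Phi$, so
$$\varepsilon^*\asymp\frac1{\sqrt\mu}+uk\min\Big\{1,\sqrt{\frac{Bp}\mu}\Big\}+ub\min\Big\{1,\sqrt{\frac{Bb}\mu}\Big\}.$$
For $\mu\ge Bp$, the two rounding terms balance at $b\asymp p^{3/5}$. The usual numerical error bound $u(k+b)$ suggests $b\asymp p^{1/2}$ instead.

**Table 1.** The optimal replacement for $Bp$, that is, the order of $\mu(\varepsilon^*)^2$ for $\mu\ge Bp$.

| Evaluation | Complexity |
|---|---|
| Fixed point | $1$ |
| Floating point, pairwise | $1+Bu^2p$ |
| Floating point, blocked | $1+Bu^2(k^2p+b^3)$ |
| Floating point, left to right | $1+Bp\min\{1,pu\}^2$ |

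For example, left-to-right summation keeps the dimension-free rate exactly when $q\ge\frac32\log_2p+\frac12\log_2B-O(1)$.

### 6.2 A bfloat16 predictor

Take $m=q=8$, $p=4096$, left-to-right summation and $K=128$. In Step 4, $v=\{1,\dots,3955\}$. In this tree we can use the first $1976$ leaves as the $i_k$, the next two as $g,g'$, and the next $1976$ as the $i'_k$.

The model then stores $7\cdot1976=13\,832$ arbitrary labels with outputs $\pm1/16$. Exact arithmetic permits at most $256$ at this margin, in any dimension.

The last amplifier can be checked by hand. In units of $2^{-10}$, the sum after adding $H$ is $258$ or $256$. The next $126$ additions of $-3/4$ leave $258$ unchanged and take $256$ to $130$. Adding $-256$, $-2$ and $64$ gives $\pm64$.

## 7. Conclusions

For norm-bounded linear models, the factor $Bp$ can be removed entirely in fixed point. It cannot be reduced for long left-to-right floating-point sums. Between these cases, the correct complexity depends on the unit roundoff and the summation tree.

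A logarithmic gap remains for irregular trees. Our lower bounds, like the guarantees they test, are worst-case statements over stationary processes. We have not determined the rates for regressors formed from lags of one scalar signal, for several switching modes, or for formats with a short exponent range such as binary16.

## Appendix A. Technical Lemmas

We use the following published results.

- **Blocking** (Yu, 1994). The joint law of $k$ blocks at successive distances at least $a$ is within $(k-1)\beta(a)$, in total variation, of the product of their laws.
- **Sudakov–Fernique** (Adler and Taylor, 2007). Let $U,V$ be Gaussian vectors with equal means and $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$. Then $\mathbb E\max U_i\le\mathbb E\max V_i$.
- **Khinchin** (Szarek, 1976). For real $b_i$, we have $\mathbb E|\sum_i\sigma_ib_i|\ge(\sum_ib_i^2/2)^{1/2}$.
- **Smooth losses** (a consequence of Srebro et al., 2010, Theorem 1). Take $k\ge2$ i.i.d. observations and the squared loss, with outputs and predictors in $[-1,1]$. With probability at least $1-\delta$, all predictors satisfy $L\le2\hat L+C(\bar{\mathcal R}_k^2\ln^3k+\ln(2/\delta)/k)$. Here $\bar{\mathcal R}_k$ is the worst-case Rademacher complexity with an absolute value around the sum.

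**Lemma 5.** *Under Hypothesis 2, every node satisfies $|s_v|\le\Gamma\sum_{i\in v}|w_ix_i|$, with $\Gamma$ as in Theorem 2.*

**Proof.** Let $v''$ be a smallest child of $v$, and $v'$ the other child. By (1), and because $s_{v'}$ is a candidate for the rounded sum,
$$|s_v|\le(1+u)(|s_{v'}|+|s_{v''}|)\qquad\text{and}\qquad|s_v|\le|s_{v'}|+2|s_{v''}|.$$
For depth at most $1/u$, the first inequality gives the constant $(1+u)^{1/u}<3$. For left-to-right summation, the second gives $2(1+u)<3$.

In general, use the second inequality if $|v''|\le\sqrt u\,|v|$, and the first otherwise. Follow a path down to a leaf. Each factor $2$ on the path multiplies the node size by at most $\sqrt u$. There are at most six such factors, since $p\le u^{-3}$. Each use of the first inequality multiplies the size by at most $1-\sqrt u$, which happens at most $u^{-1/2}\ln p$ times. The coefficient of $|w_ix_i|$ is therefore at most
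$$64(1+u)\exp\big(3\sqrt u\ln(1/u)\big)<200,$$
using $u\le2^{-8}$. ∎

**Lemma 6.** *Under Hypothesis 2 or 3, $\mathcal F$ contains a $(\gamma,D)$-table with $\gamma\le1$ and*
$$\gamma\min\{1,\sqrt{D/\mu}\}\ge c\,(\mu^{-1/2}+\Phi).$$

**Proof.** The choices $x=e_1$ and $w=\pm e_1$ give a $(1,1)$-table, whose left side is $\mu^{-1/2}$. It remains to attain $c\Phi$ under Hypothesis 2.

Let $h$ attain the maximum defining $\Phi$. Let $K$ be the largest power of two not exceeding $\max\{2,h/2\}$. Then $h/4\le K\le2^{q-1}$ and $K+14\le h+15$.

- If $h\ge52$, then $K+14\le h-12$. Sizes strictly increase toward the root, so $p_{K+14}\ge p_h+12$.
- If $h<52$ and $p_h\ge12\cdot2^{15}$, descending through largest children gives $p_{K+14}\ge p_{h+15}\ge2^{-15}p_h\ge12$.

In both cases, Theorem 1 gives $\gamma\ge hu/32$ and $D\ge cBp_h$, as required. In the remaining case, $h$ and $p_h$ are bounded by absolute constants. Then $\Phi\le Cu\sqrt{B/\mu}\le C\mu^{-1/2}$, since $B\le3q$, and the $(1,1)$-table suffices. ∎

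The next lemma uses the sliding-window minimum of Schleimer et al. (2003).

**Lemma 7.** *Let $(V_s)$ be i.i.d. There is a stationary process with the same marginal law and $\beta(a)=0$ whose empirical measure at times $1,\dots,n$ is $\sum_s\pi_s\delta_{V_s}$. The weights $\pi_s$ are independent of $(V_s)$ and are at most $1/(2\mu)$. The number $N$ of nonzero weights satisfies $\mathbb EN\le1+4\mu$.*

**Proof.** Take i.i.d. uniform variables $U_s$, independent of $(V_s)$. Let $J_t$ minimize $U_s$ over $t-a<s\le t$, and use the process $V_{J_t}$.

Its values at times $\le0$ and $\ge a$ depend on disjoint sets of variables, so $\beta(a)=0$. Each index is used at most $a$ times, so $\pi_s\le a/n$. Finally, $J_{t+1}\ne J_t$ only if the minimum over the union of the two windows is at an endpoint. This has probability $2/(a+1)$, so $\mathbb EN\le1+2n/(a+1)\le1+4\mu$. ∎

## Appendix B. Proof of Theorem 2

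**Floating point.** Fix $x_1,\dots,x_\mu$ and a depth $h$. Write $w_v,x_v$ for restrictions to the leaves of $v$. For each node $v$ at depth $h$, let $g_v(w,x)$ depend on $w$ only through $w_v$ and satisfy $|g_v(w,x)|\le\|w_v\|\|x_v\|$. We claim that
$$\mathbb E\max_{w}\frac1\mu\sum_t\sigma_t\sum_vg_v(w,x_t)\le2\phi_h.\tag{7}$$

Put $S_v=\sum_t\|(x_t)_v\|^2$ and
$$Z_v=\max_{w_v\ne0}\frac{|\sum_t\sigma_tg_v(w,x_t)|}{\|w_v\|}.$$
If $S_v=0$, then $Z_v=0$. Otherwise, Hoeffding's inequality and a union bound give $\mathbb P(Z_v^2>y)\le2^{Bp_h+1}e^{-y/(2S_v)}$. Integrating,
$$\mathbb EZ_v^2\le2S_v\big((Bp_h+1)\ln2+1\big)\le4Bp_hS_v .$$
The nodes at depth $h$ are disjoint, so $\sum_v\|w_v\|^2\le1$ and $\sum_vS_v\le\mu$. By Cauchy–Schwarz, the left side of (7) is at most
$$\mu^{-1}\,\mathbb E\Big(\sum_vZ_v^2\Big)^{1/2}\le2\sqrt{Bp_h/\mu}.$$
It is also at most one, since $|\sum_vg_v|\le1$. This proves (7).

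Let $e_v$ be the rounding error committed at node $v$, leaves included. Then
$$f_w(x)=w^Tx+\sum_{h<2^q}\ \sum_{v\text{ at depth }h}e_v+\sum_{v\text{ at depth }2^q}\big(s_v-w_v^Tx_v\big).$$
By (1) and Lemma 5,
$$|e_v|\le\Gamma u\|w_v\|\|x_v\|,\qquad |s_v-w_v^Tx_v|\le(\Gamma+1)\|w_v\|\|x_v\|.$$
Both errors depend on $w$ only through $w_v$. The linear term has complexity at most $\mu^{-1}\mathbb E\|\sum_t\sigma_tx_t\|\le\mu^{-1/2}$. Applying (7) at each depth gives
$$\mathcal R_\mu\le\mu^{-1/2}+2\Gamma\Psi+2(\Gamma+1)\phi_{2^q}.$$
Monotonicity gives $\phi_{2^q}\le\Psi$, which proves part 1.

**Fixed point.** Let $\xi_t$ be independent standard Gaussian variables. Put
$$Z_i(y)=\sum_t\xi_tQ(yx_{ti}),\qquad V_i(y)=\sum_tQ(yx_{ti})^2,\qquad S_i=\sum_tx_{ti}^2 .$$
Then $V_i(y)\le4S_iy^2$ and $\sum_iS_i\le\mu$. Coordinates with $S_i=0$ contribute nothing and are omitted. For $\lambda>0$, the constraint $\|w\|\le1$ gives
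$$\max_w\sum_iZ_i(w_i)\le\lambda+\sum_i\max_{y\in\mathbb S}\big(Z_i(y)-\lambda y^2\big).\tag{8}$$

Suppose $0\le y'\le y$. By monotonicity, $Q(y'x_{ti})$ lies between $0$ and $Q(yx_{ti})$. Consequently
$$\mathbb E\big(Z_i(y)-Z_i(y')\big)^2\le V_i(y)-V_i(y').$$
The right side is the variance of $W(V_i(y))-W(V_i(y'))$, where $W$ is a standard Brownian motion. By Sudakov–Fernique,
$$\mathbb E\max_{y\in\mathbb S,\,y\ge0}\big(Z_i(y)-\lambda y^2\big)\le\mathbb E\sup_{s\ge0}\Big(W(s)-\frac{\lambda s}{4S_i}\Big)=\frac{2S_i}{\lambda}.$$
The equality holds because Brownian motion with drift $-b$ has an exponential supremum with mean $1/(2b)$.

The same bound holds for $y\le0$. Both maxima are nonnegative, since $y=0$ is allowed. The expectation of (8) is therefore at most $\lambda+4\mu/\lambda$, which equals $4\sqrt\mu$ at $\lambda=2\sqrt\mu$. Writing $\xi_t=\sigma_t|\xi_t|$ and applying Jensen's inequality gives
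$$\mathcal R_\mu\le4\sqrt{\pi/2}\,\mu^{-1/2}<5.1\,\mu^{-1/2}.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Upper bound.** Split the sample into $2\mu$ blocks of length $a$. The uniform deviation is at most the average of the uniform deviations on the odd blocks and on the even blocks. Either family can be replaced by independent blocks at a cost of $(\mu-1)\beta(a)$ in probability.

For independent blocks, the deviation is at most the average, over the $a$ positions in a block, of uniform deviations for i.i.d. samples of size $\mu$. The loss is $4$-Lipschitz in the prediction. Symmetrization and contraction therefore bound the expected deviation by $8\mathcal R_\mu$.

Changing one block changes the deviation by at most $4/\mu$. By McDiarmid's inequality, it exceeds its mean by $4\sqrt{\ln(2/\delta')/(2\mu)}$ with probability at most $\delta'/2$. A union bound over the two families proves part 1.

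**Lower bound.** Take the table of Lemma 6, with regressors $x^{(1)},\dots,x^{(D)}$. Apply Lemma 7 to $V_s=(x^{(I_s)},\eta_s)$, where $I_s$ is uniform on $\{1,\dots,D\}$ and $\eta_s$ is an independent uniform sign.

A model with values $\gamma\theta_l$ on the table has risk $1+\gamma^2$. Its empirical risk is $1+\gamma^2-2\gamma\sum_s\pi_s\eta_s\theta_{I_s}$. Choosing the signs $\theta_l$ shows that the uniform deviation is at least $2\gamma S$, where
$$S=\sum_{l=1}^D\Big|\sum_{s:I_s=l}\pi_s\eta_s\Big| .$$

Put $b=\min\{1,D/(2\mu)\}$. We have $S\le1$, and Cauchy–Schwarz gives $\mathbb ES^2\le D\,\mathbb E\sum_s\pi_s^2\le D/(2\mu)$. Thus $\mathbb ES^2\le b$.

Let $N_l$ count the indices with $\pi_s>0$ and $I_s=l$. Khinchin's inequality and Cauchy–Schwarz give
$$\mathbb ES\ge\frac1{\sqrt2}\,\mathbb E\sum_l\Big(\sum_{s:I_s=l}\pi_s^2\Big)^{1/2}\ge\frac1{\sqrt2}\,\mathbb E\sum_{s:\pi_s>0}\frac{\pi_s}{\sqrt{N_{I_s}}}.$$
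Given the weights, each $N_{I_s}$ in the last sum has mean $1+(N-1)/D$. Two applications of Jensen's inequality yield
$$(\mathbb ES)^2\ge\frac{1}{2(1+4\mu/D)}\ge\frac b6 .$$
By the Paley–Zygmund inequality, $S\ge\mathbb ES/4$ with probability at least $(9/16)(1/6)=3/32$. On this event,
$$2\gamma S\ge\frac\gamma7\min\{1,\sqrt{D/\mu}\}.$$
Lemma 6 completes the proof. ∎

## Appendix D. Proof of Theorem 4

**Upper bound.** Replace the $2\mu$ spaced observations by independent ones, at a cost of $(2\mu-1)\beta(a)$ in probability. Clipping is $1$-Lipschitz and $\mathcal F$ contains the zero function. The clipped class therefore has $\bar{\mathcal R}_{2\mu}\le2\mathcal R_{2\mu}\le2\mathcal R_\mu$. Part 1 now follows from the smooth-loss bound and Theorem 2.

**Lower bound.** Take the table of Lemma 6 and put $\nu=\min\{1/D,1/(10\mu)\}$. Use Lemma 7 for regressors that equal each $x^{(l)}$ with probability $\nu$, and equal $0$ otherwise. Independently, draw $\theta$ uniformly from $\{-1,1\}^D$. Let $f^*$ realize the values $\gamma\theta$, and set $Y_t=f^*(X_t)$. Every model outputs $0$ at $0$.

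A given $x^{(l)}$ is absent from the sample with probability at least $1-\nu\,\mathbb EN\ge1/2$. In that case $\theta_l$ remains a uniform sign given the data. Any prediction at $x^{(l)}$ then has conditional mean squared error at least $\gamma^2$. Averaged over $\theta$,
$$\mathbb E\,L(\hat f)\ge\frac{\gamma^2D\nu}2\ge\frac{\gamma^2}{20}\min\{1,D/\mu\}\ge c\,(\mu^{-1}+\Phi^2).$$
Some fixed $\theta$ attains at least this average. ∎
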